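# On the Memory of Query-efficient Planners in MDPs with a Linearly Realizable State-value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local planning in Markov decision processes (MDPs) of horizon $H$, where the planner must compete with every deterministic policy whose state-value function is linear in $d$ given features. For a fixed number of actions, the TensorPlan algorithm of Weisz et al. (2021a) does this with polynomially many simulator queries. It computes a parameter vector at the first state of an episode and keeps it until the last. We show that this memory cannot be removed, and can barely be compressed. Even with two actions, a planner that carries $M$ bits from one call to the next needs $2^{\Omega(\kappa)}$ queries, where
$$\kappa=\min\Big\{\sqrt d,\ \sqrt H,\ \frac{d}{M+1}\Big\}.$$
We also give planners that match this bound up to logarithmic factors in the exponent, for all $d$, $H$ and $M$. In particular, replanning from scratch at each state requires $2^{\Omega(\sqrt{\min\{d,H\}})}$ queries, even in deterministic MDPs. When $H=d$, polynomial query complexity is possible with $O(d\log d)$ bits and impossible with $o(d/\log d)$ bits.

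## 1 Introduction

A local planner receives the current state of an MDP, queries a simulator, and returns an action. In the original formulation of Kearns et al. (2002), it starts afresh at every state. This is the familiar receding-horizon scheme: plan, take one step, discard the plan. Without further assumptions, the number of queries must be exponential in the horizon.

Weisz et al. (2021a) showed that one linear value function removes this exponential dependence when there are few actions. With $A$ actions, their algorithm TensorPlan uses $\mathrm{poly}((dH/\delta)^A)$ queries. It comes within $\delta$ of any deterministic policy whose value function is linear in the features with a bounded parameter. That policy need not be optimal.

TensorPlan does not start afresh, however. Its first call saves a $d$-dimensional vector on which all later calls rely. This may look like a convenience, since the state is fully observed, the competing policy is memoryless, and the vector could be recomputed at each step. We ask whether it is more than that:

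> *How much must a planner remember between calls in order to obtain the guarantee of TensorPlan with few queries?*

We determine the whole trade-off between memory and queries, up to logarithmic factors in the exponent. For two actions, constant $\delta$ and $H=d$, it is as follows.

| Bits kept between calls | Queries per call |
|---|---|
| $0\le M\le\sqrt d$ | $2^{\tilde\Theta(\sqrt d)}$ |
| $\sqrt d\le M\le d$ | $2^{\tilde\Theta(d/M)}$ |
| $M\ge d\log d$ | $\mathrm{poly}(d)$ |

Earlier exponential query lower bounds for linear state-value functions use a growing number of actions. Ours holds with two actions, on a class of MDPs that TensorPlan solves with polynomially many queries.

The source of the difficulty is that a good plan can leave the trajectory of the competing policy. From the states it reaches, the competing policy may do badly, so a fresh guarantee against that policy says little. We construct MDPs in which the information needed to continue a good plan is cheap to obtain in advance, but out of reach once it is needed. This cannot happen when the *optimal* value function is linear, and in that case no memory is required (Theorem 4.1(d)). Our result therefore separates the two realizability assumptions that TensorPlan handles at the same cost.

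Section 2 defines the problem. Section 3 presents the lower bound and Section 4 the matching planners. Sections 5 and 6 cover related work and open questions. Full proofs are in the appendices.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. Norms are Euclidean, and $\log$ has base two. An MDP has actions $[A]$, rewards in $[0,1]$ with means $r_{sa}$, and next-state distributions $P_{sa}$. The expected reward that a policy $\pi$ collects in stages $h,\dots,H$ from state $s$ is $v_h^\pi(s)$. The optimal value function is $v^\star$.

### 2.1 Featurized MDPs and realizable policies

The MDP comes with features $\varphi_h(s)\in\mathbb R^d$ of norm at most one, where $\varphi_{H+1}=0$. Let $v_h(s;\theta)=\langle\varphi_h(s),\theta\rangle$.

A deterministic memoryless policy $\pi$, which may depend on the stage, is **$B$-realizable** if some $\theta$ with $\|\theta\|\le B$ satisfies $v_h^\pi(s)=v_h(s;\theta)$ for all $s$ and $h$. Realizability and the simulator are exact throughout.

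### 2.2 Local planning with bounded memory

A query $(s,h,a)$ to the simulator returns a fresh sample of the reward and the next state $s'$, together with $\varphi_{h+1}(s')$.

**Definition 2.1.** An **$M$-bit planner with query cost $T$** is called once at each stage of an episode. A call receives the state $s$, the stage $h$, the vector $\varphi_h(s)$, and a string $\mu\in\{0,1\}^M$. It makes at most $T$ queries, each at $s$ or at a state returned earlier in the same call. It outputs an action and the string for the next call. The first string is all zeros. The planner is **memoryless** if $M=0$.

The planner knows the problem parameters. Computation, randomness and working memory within a call are unlimited. Appendix A shows that the lower bound also holds if arbitrary states may be queried.

**Definition 2.2** (Weisz et al., 2021a). A planner is **$(\delta,B)$-sound** if, in every featurized MDP and from every initial state $s$, its expected return is at least $v_1^\pi(s)-\delta$ for every $B$-realizable policy $\pi$.

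## 3 Exponential query complexity for planners with little memory

Let
$$\kappa=\min\Big\{\sqrt{d\wedge H},\ \frac d{M+1}\Big\},\qquad \kappa_{\rm det}=\min\Big\{\sqrt{d\wedge H},\ \frac{d\wedge H}{M+1}\Big\}.$$

**Theorem 3.1.** There are absolute constants $c_0,\kappa_0>0$ such that the following holds for every $M$-bit planner with query cost $T$.

**(a)** If the planner is $(\frac12,H\sqrt d)$-sound for MDPs with two actions and $\kappa\ge\kappa_0$, then
$$T\ge 2^{c_0\kappa}.$$

**(b)** If it is $(\frac12,H\sqrt d)$-sound just for two-action MDPs with deterministic transitions and rewards, and $\kappa_{\rm det}\ge\kappa_0$, then
$$T+1\ge 2^{c_0\kappa_{\rm det}}/(d\wedge H).$$

Both bounds hold even if all calls share a read-only random string of unlimited length.

*Proof sketch* (full proof in Appendix B). The agent plays $L$ rounds. In each round it guesses two blocks of bits drawn from a secret vector. The competing policy guesses every bit correctly. If the agent errs in at least half of the rounds, one unit of reward is withheld at the end, and the time at which this happens identifies one wrong guess. These counterexamples let a planner learn secret bits in simulation.

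On entry to a round, one of its two blocks is *sealed*. The choice is a hidden random function of the history. The counterexample shown is the last mistake in an unsealed block.

Before a round begins, a planner can explore histories that seal either block, and so may learn about both. Once the round has begun, every continuation seals the same block. The planner must then rely on what it has remembered.

The proof has two main obstacles. First, realizability forces us to show a counterexample even when all mistakes are sealed. We prove that finding such a trajectory takes $2^{\Omega(L)}$ queries. Second, the features record past guesses, so the planner can use its own actions as extra storage. We defeat this by asking for only a small random part of each round's secret. The construction needs dimension $O(L(L+M))$ and horizon $O(L^2)$, which gives (a). ∎

## 4 Planning with limited memory

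Our planners build on the optimistic generate-and-test loop of TensorPlan. That loop accepts a parameter when its rollouts satisfy the Bellman equation. For a planner that forgets, this is too weak a test: a later call may find evidence against the accepted parameter and have no equally good replacement.

We therefore test a parameter against the evidence that later calls will find. This leads to a recursion whose depth $K$ costs $\mathrm{poly}^K$ queries. The task is to keep $K$ small.

### 4.1 The Certify procedure

Fix $A$, and let $B\ge1$ and $0<\delta\le1$. Put $\varepsilon=\delta/(15H)$. The parameters $K$, $n$ and $\xi$ used below are set in Appendix C.

Let $G$ be an $\varepsilon$-net of the radius-$B$ ball, contained in that ball, with $|G|\le(3B/\varepsilon)^d$. Define
$$\Delta_h(s,a)=\big(r_{sa},\ P_{sa}\varphi_{h+1}-\varphi_h(s)\big),\qquad e_h(s,a;\theta)=\langle\Delta_h(s,a),(1,\theta)\rangle .$$
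Thus $e_h$ is the Bellman residual.

A **measurement** at $(s,h)$ estimates each $\Delta_h(s,a)$ by a sample mean. It rounds this mean to a nearest point $\hat\Delta_a$ of the lattice $\frac{\xi}{d+1}\mathbb Z^{d+1}$. The policy $\pi_g$ makes a fresh measurement and plays an action minimizing $|\langle\hat\Delta_a,(1,g)\rangle|$.

We use the tensorization of Weisz et al. (2021a). With $X=\bigotimes_a\hat\Delta_a$ and $\tilde\theta=(1,\theta)^{\otimes A}$,
$$\langle X,\tilde\theta\rangle=\prod_a\langle\hat\Delta_a,(1,\theta)\rangle.\tag{1}$$
Call $g\in G$ **alive** under a positive semidefinite matrix $\Lambda$ if it has a *witness*, that is, a vector $\theta$ with
$$\|\theta\|\le B,\qquad\|\theta-g\|\le\varepsilon,\qquad\tilde\theta^\top\Lambda\tilde\theta\le\varepsilon^{2A}.$$
The procedure uses candidate sets $G_1,\dots,G_K\subseteq G$ and $G_0=\emptyset$. Ties are broken in a fixed order.

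**Procedure $\mathrm{Certify}_k(s,h)$**

1. Make a measurement at $(s,h)$ and set $\Lambda=XX^\top$.
2. If no element of $G_k$ is alive under $\Lambda$, return $(\Lambda,\text{none})$. Otherwise let $g$ maximize $v_h(s;g)$ over the alive elements of $G_k$.
3. Run $n$ independent **trials**. A trial simulates $\pi_g$ from $(s,h)$ to the end of the episode. It calls $\mathrm{Certify}_{k-1}(s',h')$ at each visited pair with $h<h'\le H$.
4. If $g$ is alive under every matrix returned by these calls, return $(\Lambda,g)$. Otherwise add to $\Lambda$ one returned matrix under which $g$ is not alive, and go to step 2.

**Theorem 4.1.** Let $\ell=\log(2dHB/\delta)$. There is a constant $C$, depending only on $A$, for which the following $(\delta,B)$-sound planners exist for every $M\ge0$.

**(a)** A memoryless planner with $\log T\le C\ell\sqrt{d\wedge H}$.

**(b)** An $M$-bit planner with $\log T\le C\big(\ell+\ell^2d/(M+1)\big)$.

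**(c)** For MDPs with deterministic transitions, an $M$-bit planner with $\log T\le C\big(\ell+\ell H/(M+1)\big)$.

**(d)** For MDPs in which $v^\star$ is linear with a parameter of norm at most $B$, a memoryless planner with $\log T\le C\ell$.

Part (d) is a routine consequence of the ideas behind TensorPlan, and is included for contrast. Theorems 3.1 and 4.1 together give the trade-off.

**Corollary 4.2.** Let $T^\star$ be the least query cost of a $(\frac12,H\sqrt d)$-sound $M$-bit planner for two-action MDPs. If $\kappa\ge\kappa_0$, then
$$c_0\kappa\ \le\ \log T^\star\ \le\ O\big(\kappa\log^2(dH)\big).$$

*Proof sketch of Theorem 4.1* (full proof in Appendix C). For (b), each $G_{k-1}$ is a $2^{-\Omega(M)}$ fraction of $G_k$, so $\tilde O(1+d/M)$ levels exhaust the net. The planner stores its level and a fingerprint of its current parameter. The next call either recovers that parameter from a short list, or finds a parameter one level down that predicts at least as much reward.

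A memoryless planner can imitate an $M$-bit planner by trying all $2^M$ strings. Taking $M\approx\sqrt d$ gives the dependence on $d$ in (a). For the dependence on $H$, we spend one level of the recursion on each block of $\sqrt H$ stages and search exhaustively within blocks. ∎

## 5 Related work

**Planning with linear value functions.** Weisz et al. (2021b) proved an exponential lower bound for a linear optimal action-value function, using exponentially many actions. The closest lower bound to ours is due to Weisz et al. (2022). It gives $2^{\Omega(d^{1/4}\wedge H^{1/2})}$ queries for linear $v^\star$ with $d^{1/4}\wedge H^{1/2}$ actions. We share with it the use of a hidden sign vector and an episode divided into phases. Both earlier bounds allow unlimited memory, and TensorPlan rules out any such bound for linear state values with two actions.

Amortila et al. (2022) also compete with a possibly suboptimal policy that has a linear value function, and use expert advice to handle many actions. Kane et al. (2022) prove computational hardness under linear realizability, whereas our bound is information-theoretic. We know of no earlier lower bound on the memory carried between calls in this setting.

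**Bounded memory.** Memory lower bounds in learning and optimization, such as those of Raz (2016) and Marsden et al. (2022), restrict storage after every sample or query. Our planners have unlimited storage within a call, and lose information only when the agent moves.

Asking for random positions of a long secret is an idea from bounded-storage cryptography. Lemma B.3 is a version of the sampling and subkey-prediction lemmas of Nisan and Zuckerman (1996) and Bellare et al. (2016). Its proof is the standard multi-instance moment argument (see Chung et al., 2020). Our counterexamples resemble those of Angluin's (1988) equivalence queries.

**Algorithmic ingredients.** Optimism, the most consistent action, and the tensor test come from TensorPlan. We also use:

- the determinant potential from linear bandits (e.g., Abbasi-Yadkori et al., 2011);
- sparse sampling (Kearns et al., 2002) and policy switching (Chang et al., 2004);
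- random hitting sets (Haussler and Welzl, 1987);
- decoding a hash with side information (Slepian and Wolf, 1973).

## 6 Conclusions and discussion

The vector that TensorPlan saves is essential to its guarantee. In the worst case, no planner with polynomial query cost can improve on its size by more than logarithmic factors. Keeping a plan can thus be exponentially cheaper than recomputing one, even in a deterministic, fully observed MDP with two actions.

Three questions remain open. The first is the logarithmic gap in the exponent. The second is the dependence on accuracy: our lower bound has constant $\delta$ and per-step rewards in $[0,1]$, and it does not cover errors proportional to the total return. The third is misspecification. Our recursion needs measurement errors that are exponentially small in its depth, and we do not know whether low-memory planners must be this sensitive.

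## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Amortila, N. Jiang, D. Madeka, D. P. Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. NeurIPS, 2022.
- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- M. Bellare, D. Kane, P. Rogaway. Big-key symmetric encryption: resisting key exfiltration. CRYPTO, 2016.
- H. S. Chang, R. Givan, E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 2004.
- K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gap in reinforcement learning. COLT, 2022.
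- M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- N. Nisan, D. Zuckerman. Randomness is linear in space. *JCSS*, 1996.
- R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
- D. Slepian, J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 1973.
- G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. COLT, 2021a.
- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021b.
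- G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.

## Appendix A. Discussion of the access model

Definition 2.1 does not let a call query states from earlier calls. Theorem 3.1 does not depend on this rule. Consider a planner $P$ that may query any state, and that also receives the features of each state it queries.

Take a hard instance from Appendix B, with finite state set $\mathcal S$. Rename its states by a uniformly random injection $\nu:\mathcal S\to\Omega$, where $\Omega$ is a large finite set. Make each unused name an absorbing state with zero reward and zero features. This preserves realizability and determinism.

Define a local planner $P'$ whose shared random string includes $\nu$. It runs $P$ on the renamed states. It answers any query at a name not received as input or from the simulator in the current call as if that name were unused.

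Fix the instance and all randomness other than $\nu$. For a fixed input $(s,h,\mu)$, a call of $P'$ depends on $\nu$ only through the names it has received. So each name that it treats as unused lies in $\nu(\mathcal S)$ with probability at most $|\mathcal S|/(|\Omega|-|\mathcal S|)$.

Take a union bound over the $|\mathcal S|H2^M$ inputs and the $T$ queries. For large enough $\Omega$, the planners $P$ and $P'$ generate the same episode with probability at least $0.9$. Under the hypotheses of Proposition B.1, $P$ then loses at least $0.8$ in expectation. Hence Theorem 3.1 applies to $P$.

## Appendix B. Proof of Theorem 3.1

### B.1 The hard MDPs

Fix an even $L\ge100$, an integer $t\ge L$, and an even $q\ge2^{12}$. Let $N=2tL$, and suppose that
$$d\ge Nq+1,\qquad H\ge2N.\tag{2}$$
Divide the positions $[N]$ into $L$ consecutive **rounds**, each made of two **blocks** of $t$ positions. The secret is $Z\in\{\pm1\}^{[N]\times[q]}$. Let $Z^j$ denote the rows of $Z$ that belong to round $j$.

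Position $i$ receives a challenge $c_i\in[q]$ and an answer $x_i\in\{\pm1\}$. It is a **mistake** if $x_i\ne Z_{i,c_i}$. A round is **faulty** if it contains a mistake.

A **gate** is a list of challenges and answers for the first $j-1$ rounds, for some $j\in[L]$. A **leaf** is such a list for all $L$ rounds. Thus each leaf has $L$ gates as prefixes.

A function $b$ assigns to each gate $u$ one of the two blocks of the following round. In histories extending $u$, that block is **sealed** and the other is **open**. Mistakes are called sealed or open accordingly. The **outcome** $o(y)$ of a leaf $y$ is defined as follows.

- If $y$ has fewer than $L/2$ faulty rounds, then $o(y)=0$.
- Otherwise, if $y$ has an open mistake, then $o(y)$ is the position of its last open mistake.
- Otherwise we call $y$ a **leak**, and $o(y)$ is the position of its first mistake.

In all cases, a nonzero outcome is the position of a mistake.

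**States and transitions.** The actions are $\pm1$. A *guessing state* consists of a gate $u$, the challenge vector $c\in[q]^{2t}$ of the next round, and fewer than $2t$ answers for that round. An action appends one answer.

When an action completes a gate $u'$, the next challenge vector is generated all at once:

- In the **stochastic version**, it is uniformly random.
- In the **deterministic version**, it is $\Gamma(u')$ for a function $\Gamma$ that is part of the instance.

The initial state consists of the empty gate and a challenge vector generated in the same way. After a leaf $y$ is completed, the process passes through *payout states* $(y,1),\dots,(y,N)$, whatever the actions. It then enters an absorbing state.

**Rewards.** Action $+1$ at $(y,i)$ has reward $1$ if $i\ne o(y)$. Every other reward is $0$.

**Features.** The *proper stage* of a guessing state with $k$ answers in total is $k+1$. For such a state, let $I(s)=[k]$ and $m(s)=N-k$. The proper stage of $(y,i)$ is $N+i$, and for this state let $I(s)=\{i,\dots,N\}$ and $m(s)=0$. With $\mathbf e_{i,c}$ denoting standard basis vectors, at the proper stage set
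$$\varphi_h(s)=\frac1{2N}\Big(m(s)+\frac{|I(s)|}2,\ \ \frac12\sum_{i\in I(s)}x_i\mathbf e_{i,c_i}\Big).$$
Features are zero at all other stages and at the absorbing state. Let $\theta^\circ=2N(1,Z)$, and pad all vectors with zeros to dimension $d$. By (2), $\|\varphi_h(s)\|\le1$ and $\|\theta^\circ\|\le H\sqrt d$.

**Realizability.** At proper stages, let $\pi^\circ$ answer each challenge correctly, and play $+1$ at $(y,i)$ exactly when $i$ is not a mistake of $y$. At other stages let it play $-1$.

The withheld reward is always at a mistake, so $\pi^\circ$ earns exactly one unit for each correct answer. At proper stages, therefore,
$$v_h^{\pi^\circ}(s)=m(s)+\sum_{i\in I(s)}\frac{1+x_iZ_{i,c_i}}2=\langle\varphi_h(s),\theta^\circ\rangle .$$
A process started at an improper stage stays at improper stages until it is absorbed. In that case both sides are zero.

Thus $\pi^\circ$ is $H\sqrt d$-realizable, and it earns $N$ from every initial state. A planner that reaches a leaf with nonzero outcome earns at most $N-1$.

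Draw $Z$, $b$ and $\Gamma$ independently and uniformly.

**Proposition B.1.** Let $Q=N(T+1)$, and suppose that $Q\le2^{L/10}$. Suppose also that $M\le tq/64$ in the stochastic version, or $M\le t/20$ in the deterministic version. Then any $M$-bit planner with query cost $T$ reaches a leaf with nonzero outcome with probability at least $0.9$.

We prove this in Sections B.2–B.4. Note that $M\le tq/64$ holds in both versions. Only the first $N$ calls matter. We may assume that each call stops after $T$ queries, whatever responses it gets. To *query a leaf* means to query one of its payout states. Responses depend on $Z$ and $b$ only through the outcomes of queried leaves.

Let $\omega$ consist of $b$, $\Gamma$, the shared random string, and separate random tapes for the planner and the simulator at each stage. In the stochastic version, the challenges of the actual episode are independent of $(\omega,Z)$.

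### B.2 Leaks are hard to find

**Lemma B.2.** The first $N$ calls query a leak with probability at most $Q(2/3)^{L/2}$.

*Proof.* Put $R=L/2$, and condition on everything except $b$. We reveal $b$ only as needed. When a leaf with at least $R$ faulty rounds is queried, *examine* its faulty rounds from last to first. For each one, read $b$ at the gate that begins the round. If the round has no open mistake, say that the query *passes* that gate, and continue. Otherwise stop. The values read determine the outcome.

The *depth* of a gate is its number of faulty rounds. For $0\le k<R$, define three counts of gates of depth $k$:

- $X_k$ counts those that are ever read;
- $S_k$ counts those that are ever passed;
- $F_k$ counts those passed by the first query that reads them.

At its first reading, $b(u)$ is uniform given the past. The round being examined has a mistake in some block, and passing requires that block to be sealed. Hence $\mathbb EF_k\le\mathbb EX_k/2$.

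Let $E_k$ count the distinct examined triples $(u,c,x)$, where $u$ has depth $k$ and $(c,x)$ is a faulty round following $u$. Every gate that is read contributes at least one triple. A gate that is passed, but not at its first reading, contributes at least two. Therefore
$$E_k\ge X_k+S_k-F_k,\qquad\text{so}\qquad \mathbb EE_k\ge\mathbb ES_k+\tfrac12\mathbb EX_k\ge\tfrac32\mathbb ES_k .$$

Suppose $k\le R-2$. A query that examines $(u,c,x)$ has already passed the gate that begins its next faulty round. That gate has depth $k+1$. It determines $(u,c,x)$, which is its prefix through its last faulty round. Thus $E_k\le S_{k+1}$.

Also $E_{R-1}\le Q$, since a query examines at most one triple of each depth. It follows that $\mathbb ES_0\le Q(2/3)^R$. A query to a leak passes a gate of depth $0$, so Markov's inequality finishes the proof. ∎

### B.3 Sealed blocks are hard to predict

Put $\rho=2^{-t/5}$. Fix a block of some round. For an array $Y\in\{\pm1\}^{t\times q}$ and a challenge vector $c\in[q]^{2t}$, let $Y(c)\in\{\pm1\}^t$ be the entries selected by that block's challenges.

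**Lemma B.3.** For each $c$, fix a set $\mathcal L(c)\subseteq\{\pm1\}^t$ of size at most $Q$. Let $p(Y)$ be the fraction of vectors $c$ with $Y(c)\in\mathcal L(c)$. If $Y$ is uniform, then
$$\Pr[p(Y)>\rho]\le2^{-tq/20}.$$

*Proof.* Let $k=q/2$, and draw independent uniform vectors $c^{(1)},\dots,c^{(k)}$. Then $\mathbb E\,p(Y)^k$ is the probability that $Y(c^{(l)})\in\mathcal L(c^{(l)})$ for every $l$.

Let $n_l$ count the entries of $Y$ selected by $c^{(l)}$ and by no earlier vector. Given the vectors, exposing these entries in order bounds the probability by $\prod_lQ2^{-n_l}$.

Given the earlier vectors, each of the $t$ entries selected by $c^{(l)}$ is new independently with probability at least $1/2$. So the conditional mean of $2^{-n_l}$ is at most $(3/4)^t\le2^{-2t/5}$. Since $Q\le2^{t/10}$, Markov's inequality gives
$$\Pr[p(Y)>\rho]\le\big(Q2^{-2t/5}/\rho\big)^k\le2^{-tq/20}.\qquad∎$$

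We apply this lemma to a version of the planner's run that cannot see the sealed secret. A **summary** is a pair $\sigma=(f,i)$ with $0\le f<L$ and $0\le i\le N$. There are at most $Q^2$ summaries. The true summary $\sigma(u)$ of a gate consists of its number of faulty rounds and the position of its last open mistake, or $0$ if there is none.

Let $u$ be a gate that begins round $j$, and let $\sigma=(f,i)$ be any summary. For a leaf $y$ extending $u$, define its **mock outcome** as follows.

- It is $0$ if $f+1+\#\{\text{faulty rounds of }y\text{ after round }j\}<L/2$.
- Otherwise it is the last open mistake of $y$ in rounds $j,\dots,L$, if there is one.
- Otherwise it is $i$.

Suppose that $\sigma=\sigma(u)$, that $y$ has a sealed mistake in round $j$, and that $y$ is not a leak. Then the mock outcome equals $o(y)$, directly from the two definitions.

The **mock round** for $(u,\sigma,\mu,c)$ runs the $2t$ calls of round $j$, starting from gate $u$ with memory $\mu$ and challenge vector $c$. It uses the randomness in $\omega$ and answers queries with mock outcomes. By local access, all leaves it queries extend $u$ and have challenge vector $c$ in round $j$.

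Collect the answers to the sealed block of round $j$ that appear in the queried leaves, together with the answer that is played. This gives a set of at most $2tT+1\le Q$ strings. Call $(u,\sigma,\mu,c)$ a **hit** if this set contains the correct answer to the sealed block.

We will use three properties.

1. The collected set is determined by $\omega$, the open half of $Z^j$, and $Z^{j+1},\dots,Z^L$.
2. The mock round evaluates $\Gamma$ only at gates that strictly extend $u$.
3. Suppose the actual episode starts round $j$ with $(u,\mu,c)$ and queries no leak. If $(u,\sigma(u),\mu,c)$ is not a hit, then the actual round is faulty.

The first two follow from the definitions. For the third, use induction on the queries. While the actual and mock rounds agree, the next queried leaf has its sealed answer in the collected set. That answer is wrong, so the true and mock outcomes agree. Hence the two rounds coincide, and the answer played is wrong as well.

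Call a gate $u$ **easy** if, for some $\sigma$ and $\mu$, more than a $\rho$ fraction of the vectors $c$ give hits. Call it **hard** otherwise. The next lemma covers all leaves at once, so it accounts for anything the planner might encode in its past actions.

**Lemma B.4.** With probability at least $1-2^{-L}$, every leaf has fewer than $L/2$ easy gates.

*Proof.* Fix $\omega$ and a leaf, with gates $u_1,\dots,u_L$. By property 1, whether $u_j$ is easy is determined by $Z^j,\dots,Z^L$. By property 1, Lemma B.3 and a union bound over $(\sigma,\mu)$, its conditional probability given $Z^{j+1},\dots,Z^L$ is at most
$$\eta=Q^2\,2^M\,2^{-tq/20}.$$
Expose $Z^L,Z^{L-1},\dots$ in this order. Any fixed $L/2$ of the gates are then all easy with probability at most $\eta^{L/2}$.

There are $(2q)^{2tL}$ leaves and at most $2^L$ choices of gates. So the failure probability is at most $\big(4(2q)^{4t}\eta\big)^{L/2}$. For $q\ge2^{12}$ we have $4\log(2q)\le q/64$. Therefore
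$$\log\big(4(2q)^{4t}\eta\big)\le2+\frac{tq}{64}+\frac t5+\frac{tq}{64}-\frac{tq}{20}\le-2.\qquad∎$$

**Lemma B.5.** With probability at least $1-2^{-t/20}$, no round of the actual episode starts with a triple $(u,\mu,c)$ such that $u$ is hard and $(u,\sigma(u),\mu,c)$ is a hit.

*Proof.* In the stochastic version, condition on $\omega$, $Z$ and the challenges before round $j$. These determine $u$, $\mu$ and whether $u$ is hard, while $c$ remains uniform. Summing over rounds bounds the failure probability by $L\rho\le Q\rho\le2^{-t/10}$.

In the deterministic version, the planner can look up $\Gamma(u)$ before reaching $u$, so we argue differently. Fix a gate $u$, and condition on all randomness except $\Gamma(u)$. By property 2, this determines whether $u$ is hard and which tuples $(u,\sigma(u),\mu,c)$ are hits. It also determines whether the first $N$ stages ever evaluate $\Gamma(u)$, because the run cannot depend on this value before evaluating it.

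If $u$ is hard, then $c=\Gamma(u)$ gives a hit for some $\mu$ with conditional probability at most $2^M\rho$. The run evaluates $\Gamma$ at no more than $NT+L\le Q$ gates, and these include all gates of the actual episode. Summing over $u$ bounds the failure probability by
$$Q\,2^M\rho\le2^{t/10+t/20-t/5}=2^{-t/20}.\qquad∎$$

### B.4 Final bound

*Proof of Proposition B.1.* The failure probabilities in Lemmas B.2, B.4 and B.5 sum to at most $2^{-0.19L}+2^{-L}+2^{-t/20}<0.1$. Outside these failure events, the episode passes through more than $L/2$ hard gates. By property 3, each is followed by a faulty round. So the outcome is nonzero. ∎

*Proof of Theorem 3.1.* A sound planner loses at most $1/2$ against $\pi^\circ$ for every instance and initial state, and hence also on average. So whenever (2) and the memory condition of Proposition B.1 hold, we must have $T+1>2^{L/10}/N$. Take $\kappa_0$ large enough that $L\ge100$ in both cases below.

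For (a), let $L=t$ be the largest even integer at most $\kappa/256$. Let $q$ be the least even integer at least $\max\{2^{12},64M/t\}$. Then $2N=4t^2\le H$, and
$$Nq+1\le8196t^2+128Mt+1\le d.$$
Hence $T+1>2^{L/10}/(2L^2)$, which gives (a) for suitable $c_0$ and $\kappa_0$.

For (b), let $L$ be the largest even integer at most $2^{-19}\kappa_{\rm det}$. Let $t=\max\{L,20M\}$ and $q=2^{12}$. Then
$$2N\le Nq+1\le2^{13}(L^2+20LM)+1\le d\wedge H.$$
Hence $T+1>2^{L/10}/(d\wedge H)$. ∎

## Appendix C. Proof of Theorem 4.1

Constants in this appendix may depend on $A$, and "polynomial" means at most $2^{O(\ell)}$. The depth $K\ge1$ will always be polynomial. Set
$$\zeta=\frac{\varepsilon}{35BH^2},\qquad D=(d+1)^A,\qquad\lambda=\Big(\frac\varepsilon{2B}\Big)^{2A}.$$
Let $I$ be the least positive integer with
$$(3/2)^I>\big(1+9^A(I+1)^K/\lambda\big)^D.\tag{3}$$
Taking logarithms shows that $I$ is polynomial. Finally, set
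$$n=\lceil\zeta^{-1}\ln(I/\zeta)\rceil,\qquad W=(3InH)^K,\qquad\xi=\frac\zeta W\Big(\frac\varepsilon{6B}\Big)^A.$$

A measurement is **accurate** if $\|\hat\Delta_a-\Delta_h(s,a)\|\le\xi$ for every $a$. By Hoeffding's inequality, $\mathrm{poly}(d/\xi)$ samples make it accurate with probability at least $1-\xi$. Every measurement satisfies $\|\hat\Delta_a\|\le\sqrt5+\frac12\le3$. For $\|\theta\|\le B$, we have $\|(1,\theta)\|\le2B$ and $|e_h(s,a;\theta)|\le3B$.

Fix a $B$-realizable policy $\pi^\circ$ with parameter $\theta^\circ$. Our planners do not depend on this choice, so it suffices to compete with $\pi^\circ$.

### C.1 Guarantees for Certify

**Lemma C.1.** For $k\le K$, a call to $\mathrm{Certify}_k$ executes its own step 2 at most $I$ times. Including recursive calls, it makes at most $W$ measurements and $2^{O(K\ell)}$ queries.

*Proof.* We show by induction on $k$ that there are fewer than $I$ additions, and that the returned matrix is a sum of at most $(I+1)^k$ terms $XX^\top$. This is immediate for $k=0$.

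Suppose step 4 adds $\Lambda'$ to $\Lambda$. Let $\theta$ be a witness for $g$ under $\Lambda$, and put $V=\lambda\,\mathrm{Id}+\Lambda$. Since $g$ is not alive under $\Lambda'$,
$$\tilde\theta^\top V\tilde\theta\le2\varepsilon^{2A}<2\,\tilde\theta^\top\Lambda'\tilde\theta .$$
So $V^{-1/2}\Lambda'V^{-1/2}$ has an eigenvalue above $1/2$, and $\det(V+\Lambda')>\frac32\det V$.

After $I$ additions, $\Lambda$ would be a sum of at most $1+I(I+1)^{k-1}\le(I+1)^k$ terms, each of trace at most $9^A$. The inequality $\det V\le\lambda^D(1+\operatorname{tr}\Lambda/\lambda)^D$ would then contradict (3).

The maximal number $W_k$ of measurements satisfies $W_0=1$ and $W_k\le1+InH(1+W_{k-1})$. Thus $W_k\le(3InH)^k$. Both $W$ and $1/\xi$ are $2^{O(K\ell)}$, which gives the query bound. ∎

Call an execution of Certify **accurate** if all its measurements are. By Lemma C.1, this fails with probability at most $W\xi\le\zeta$.

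Call $g$ **reliable** for $\mathrm{Certify}_k(s,h)$ if, with probability at least $1-\zeta$, it is alive under every matrix produced in a fresh trial.

**Lemma C.2.** Consider a call to $\mathrm{Certify}_k(s,h)$ that returns the matrix $\Lambda$.

1. It returns an unreliable parameter with probability at most $\zeta$.
2. If it is accurate and $G_k=G$, it returns a parameter $g$ with $v_h(s;g)\ge v_h(s;\theta^\circ)-\varepsilon$.
3. Suppose it is accurate and $g\in G$ is alive under $\Lambda$. If $\pi_g$ chooses $a$ at $(s,h)$ using an accurate measurement, then $|e_h(s,a;g)|\le7\varepsilon$.

*Proof.* For part 1, an unreliable parameter survives $n$ fresh trials with probability at most $(1-\zeta)^n\le\zeta/I$. At most $I$ parameters are tested.

For part 2, the residual of $\theta^\circ$ vanishes at the action of $\pi^\circ$. By (1), every accurate measurement therefore has
$$|\langle X,\tilde\theta^\circ\rangle|\le2B\xi(6B)^{A-1}\le\varepsilon^A/W.$$
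Since $\Lambda$ has at most $W$ terms, $\theta^\circ$ is a witness for its nearest point in $G$. The claim follows from the optimistic choice in step 2.

For part 3, we have $\Lambda\succeq XX^\top$ for the measurement in step 1. By (1), a witness $\theta$ for $g$ has $|\langle\hat\Delta_{a'},(1,\theta)\rangle|\le\varepsilon$ for some $a'$. Replacing $\theta$ by $g$ changes this by at most $3\varepsilon$. An accurate measurement estimates each residual of $g$ within $2B\xi\le\varepsilon$. Hence $|e_h(s,a';g)|\le5\varepsilon$. The action chosen by $\pi_g$ is worse by at most $2\varepsilon$. ∎

### C.2 Planning with a fingerprint

We first prove (b) when $M\ge C_0\ell$, for a sufficiently large constant $C_0\ge8$. Let
$$m=\lfloor M/4\rfloor,\qquad K=\Big\lfloor\frac{\log|G|}{m-1}\Big\rfloor+1=O(1+d\ell/M).$$

**Candidate sets.** Let $\mathcal F$ be the family of sets
$$\{g\in G:\ g\text{ is alive under }\Lambda,\ \langle f,g\rangle>\alpha\}.$$
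Here $f\in\mathbb R^d$ and $\alpha\in\mathbb R$. The matrix $\Lambda$ ranges over sums of at most $W$ terms $XX^\top$ formed from lattice vectors of norm at most $3$.

The entries of such a matrix are integer multiples of $(\xi/(d+1))^{2A}$, with absolute value at most $9^AW$. By Sauer's lemma, halfspaces cut out at most $(|G|+1)^{d+1}$ subsets of $G$. Therefore $\log|\mathcal F|$ is polynomial, uniformly in $m$. Put $\bar L=2^m\ln(4|\mathcal F|)=2^{m+O(\ell)}$.

Set $G_K=G$. Given $G_k$, choose $G_{k-1}\subseteq G_k$ so that:

- $|G_{k-1}|\le2^{1-m}|G_k|$;
- $G_{k-1}$ meets every $F\in\mathcal F$ with $|F\cap G_k|>\bar L$.

To see that this is possible, keep each element independently with probability $2^{-m}$. The first condition fails with probability at most $1/2$, by Markov's inequality. The second fails with probability at most $1/4$, by a union bound. The choice of $K$ gives $G_0=\emptyset$. These sets do not depend on the MDP.

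**Fingerprints.** Encode elements of $G$ as distinct polynomials with binary coefficients and degree less than $\lceil\log|G|\rceil$. A fingerprint of $g$ is a uniform point of $\mathbb F_{2^r}$ together with the value of $g$'s polynomial there. Take $r=\lceil\log(\bar L\lceil\log|G|\rceil/\zeta)\rceil$.

Consider a list of at most $\bar L$ parameters chosen independently of the random point. The probability that some member other than $g$ matches the fingerprint is at most $\zeta$. A fingerprint and a number in $\{0,\dots,K\}$ occupy $2m+O(\ell)\le M$ bits.

**The planner.** At stage 1, call $\mathrm{Certify}_K$, adopt the returned parameter, and set $k=K$. At a later pair $(s,h)$, read $k$ and the fingerprint, and proceed as follows.

1. Call $\mathrm{Certify}_{k-1}(s,h)$, obtaining $(\Lambda,g')$.
2. List the elements $g\in G_k$ that are alive under $\Lambda$ and satisfy $v_h(s;g)>v_h(s;g')$. If $g'$ is none, list all alive elements of $G_k$.
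3. If a listed element matches the fingerprint, use it and keep $k$. Otherwise adopt $g'$ and decrease $k$ by one.

At every stage, act by $\pi_g$ for the parameter $g$ now in use. Then store $k$ and a fresh fingerprint of $g$. If the planner is asked to adopt "none", or reads an invalid string, it gives up. It then stores $k=0$ and plays a fixed action from that point on.

The list in step 2 has the form $F\cap G_k$ with $F\in\mathcal F$. By the optimistic choice of $g'$, the set $F$ misses $G_{k-1}$. So the list has at most $\bar L$ members. By Lemma C.1, the query cost is $2^{O(K\ell)}$, as (b) requires.

**Lemma C.3.** From any initial state $s$, this planner has expected return at least $v_1(s;\theta^\circ)-9\varepsilon H$.

*Proof.* Let $S_h$, $a_h$ and $g_h$ be the state, action and parameter at stage $h$, with $g_h=0$ after giving up. Consider four bad events.

- One of the planner's calls to Certify, or one of its measurements for choosing an action, is inaccurate. This has probability at most $2H\zeta$.
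- A fingerprint matches a wrong list member. This has probability at most $H\zeta$, because the list does not depend on the fingerprint's random point.
- The planner adopts an unreliable parameter. This has probability at most $H\zeta$, by Lemma C.2.
- A reliable parameter is adopted and kept through some stage $h-1$, but is not alive under the matrix computed at stage $h$. While the parameter is kept, the states, actions and Certify calls are distributed as the beginning of a fresh trial. Each adoption thus contributes at most $\zeta$, for a total of at most $H\zeta$.

Suppose none of these events occurs. Then $v_1(s;g_1)\ge v_1(s;\theta^\circ)-\varepsilon$ by Lemma C.2.

By induction, $g_{h-1}$ is alive under the matrix computed at each stage $h\ge2$. If it is listed, it is recovered. If it is not listed, then $g'$ exists and $v_h(S_h;g')\ge v_h(S_h;g_{h-1})$, and the planner adopts $g'$.

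In both cases $g_h$ is alive, the planner does not give up, and $v_h(S_h;g_h)\ge v_h(S_h;g_{h-1})$. Lemma C.2 also gives $|e_h(S_h,a_h;g_h)|\le7\varepsilon$ for every $h$.

By telescoping, the expected return equals the expectation of
$$v_1(s;g_1)+\sum_{h=1}^He_h(S_h,a_h;g_h)+\sum_{h=2}^H\big(v_h(S_h;g_h)-v_h(S_h;g_{h-1})\big).$$
This quantity is always at least $-6BH$. Outside the bad events it is at least $v_1(s;\theta^\circ)-8\varepsilon H$. Since $v_1(s;\theta^\circ)\le B$, the bad events cost at most $5H\zeta\cdot7BH=\varepsilon$. ∎

### C.3 Value bounds for memoryless planning

For $h<h'$ and a function $U$ on states, let $(\mathcal T_{h,h'}U)(s)$ be the largest expected payoff from $(s,h)$, where the payoff is the reward in stages $h,\dots,h'-1$ plus $U(S_{h'})$.

**Lemma C.4.** Let $1=h_0<\dots<h_J=H+1$ be checkpoints with gaps at most $t\le H$. Suppose that $U_J=0$ and that, for some numbers $\beta_j$,
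$$U_j\le\mathcal T_{h_j,h_{j+1}}U_{j+1}+\beta_j\qquad(0\le j<J).$$
Suppose also that, given $s$ and $j$, a routine using at most $Q$ local queries returns a number in $[-BH,BH]$ with mean $U_j(s)$. Then a memoryless planner with query cost $2^{O(t\ell)}(Q+1)$ has expected return at least
$$U_0(s)-\sum_j\beta_j-3\varepsilon H.$$

*Proof.* At $(s,h)$ with $h_j\le h<h_{j+1}$, build a sparse-sampling tree to stage $h_{j+1}$, with $w$ samples for each action at each node. Run the routine for $U_{j+1}$ once at each leaf. Back up by averaging over samples and maximizing over actions. Play a maximizing action at the root.

For each node and action, consider the average of the sampled rewards plus the children's true values in the truncated problem. At the last layer, use the routine's outputs in place of true values. Each of these at most $2(Aw)^t$ averages has independent terms bounded by $2BH$, and its mean is the true action value.

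By Hoeffding's inequality, a polynomial $w$ makes all averages accurate to $\varepsilon/H$, except with probability $\varepsilon/(4BH)$. Errors add across layers, so on this event the root estimates are accurate to $\varepsilon$.

The chosen action therefore loses at most $3\varepsilon$ in expectation in the truncated problem. From a state $s$ at stage $h_j$, the planner's expected reward until $h_{j+1}$, plus $U_{j+1}$, is thus at least $U_j(s)-\beta_j-3\varepsilon(h_{j+1}-h_j)$. Sum over $j$. ∎

For the next lemma, run Certify with $G_k=G$ for all $k\ge1$. The **score** of a call at $(s,h)$ is $v_h(s;g)$ if it returns a parameter $g$, and $-B$ otherwise. Let $U_h^k(s)$ be the mean score of $\mathrm{Certify}_k(s,h)$, and set $U^k_{H+1}=0$.

**Lemma C.5.** Let $k\ge1$. Then $U_h^k(s)\ge v_h(s;\theta^\circ)-2\varepsilon$.

Moreover, let $h<h'\le H+1$, and suppose that $k\ge2$ or $h'=H+1$. Call $\mathrm{Certify}_k(s,h)$, and follow $\pi_g$ for the returned $g$ until stage $h'$, acting arbitrarily if none is returned. The expectation of the reward collected plus $U_{h'}^{k-1}(S_{h'})$ is at least $U_h^k(s)-8\varepsilon(h'-h)$. In particular,
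$$U_h^k\le\mathcal T_{h,h'}U_{h'}^{k-1}+8\varepsilon(h'-h).$$

*Proof.* The first claim follows from Lemma C.2, since inaccurate calls cost at most $2B\zeta\le\varepsilon$ in expectation.

For the second claim, if none is returned, then the payoff is at least the score $-B$. Set $Y=0$ in this case.

Otherwise, attach a fresh call to $\mathrm{Certify}_{k-1}$ at each later state of the trajectory, through stage $h'\wedge H$. This makes the trajectory the beginning of a trial. Let $\psi$ be the score at stage $h'$, with $\psi=0$ if $h'=H+1$. Set
$$Y=\sum_{i=h}^{h'-1}e_i(S_i,a_i;g)+\psi-v_{h'}(S_{h'};g).$$
By telescoping, the expected payoff is at least $U_h^k(s)+\mathbb EY$.

By Lemma C.2, except with probability $(2H+2)\zeta\le4H\zeta$, all calls and measurements are accurate and any returned $g$ is alive under all their matrices. On this event each residual is at least $-7\varepsilon$. Also $\psi\ge v_{h'}(S_{h'};g)$, by optimism if $h'\le H$, and with equality if $h'=H+1$.

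We always have $Y\ge-5BH$. Hence $\mathbb EY\ge-7\varepsilon(h'-h)-20BH^2\zeta\ge-8\varepsilon(h'-h)$. ∎

### C.4 Final bound

Recall that $\delta=15\varepsilon H$.

**Part (a), dependence on $H$.** Let $t=\lceil\sqrt H\rceil$, $K=J=\lceil H/t\rceil$ and $h_j=(1+jt)\wedge(H+1)$. Apply Lemma C.4 to $U_j=U_{h_j}^{J-j}$. By Lemma C.5, the loss is at most $2\varepsilon+8\varepsilon H+3\varepsilon H\le\delta$. The query cost is $2^{O((t+J)\ell)}=2^{O(\ell\sqrt H)}$.

**Part (a), dependence on $d$.** Take the planner of Section C.2 with $M'=\lceil C_0\ell\sqrt d\rceil$ bits. Its query cost is $2^{O(\ell\sqrt d)}$.

Let $V_h(s)$ be its expected return from $(s,h)$, maximized over the incoming memory string. After one step, the planner has some memory string, and its return from there is at most $V_{h+1}$. Thus $V_h\le\mathcal T_{h,h+1}V_{h+1}$. Lemma C.3 gives $V_1(s)\ge v_1(s;\theta^\circ)-9\varepsilon H$.

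For each of the $2^{M'}$ strings, simulate $n'=\lceil(M'+1)H^2/\varepsilon^2\rceil$ runs of this planner from $(s,h)$. Return the largest average return. This routine uses $2^{O(\ell\sqrt d)}$ local queries. By the sub-Gaussian maximal inequality, its mean differs from $V_h(s)$ by at most
$$H\sqrt{\ln(2^{M'+1})/(2n')}\le\varepsilon .$$
Apply Lemma C.4 to these means, with $t=1$ and $\beta_j=2\varepsilon$. The loss is at most $9\varepsilon H+\varepsilon+2\varepsilon H+3\varepsilon H\le\delta$. Using the cheaper of the two planners proves (a).

**Part (b).** Section C.2 covers $M\ge C_0\ell$. For smaller $M$, use (a), since then $\ell\sqrt d=O(\ell^2d/(M+1))$.

**Part (c).** Let $t=1+\lfloor M/\lceil\log A\rceil\rfloor$, $K=J=\lceil H/t\rceil$ and $h_j=(1+jt)\wedge(H+1)$. At checkpoint $h_j$, call $\mathrm{Certify}_{J-j}$ and simulate the strategy of Lemma C.5 until the next checkpoint. Play the first simulated action, and store the others to be played in turn.

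Transitions are deterministic, so the actual states equal the simulated ones. Summing Lemma C.5 over the checkpoints bounds the loss by $2\varepsilon+8\varepsilon H\le\delta$. The query cost is $2^{O(J\ell)}$, where $J=O(1+H/(M+1))$.

**Part (d).** Take $K=1$, and let $\theta^\circ$ be the parameter of $v^\star$. Lemma C.5 with $h'=H+1$ gives
$$v_h^\star-2\varepsilon\le U_h^1\le v_h^\star+8\varepsilon H .$$
By the Bellman optimality equation, Lemma C.4 applies to the functions $U_h^1$ with $t=1$ and $\beta_j=10\varepsilon H$. The query cost is polynomial, and the loss is at most $2\varepsilon+10\varepsilon H^2+3\varepsilon H\le\delta H$. Running this planner with $\delta/H$ in place of $\delta$ proves (d). ∎
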